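# Beyond Convex Scores: Sharp Limits of Conformal Regret Calibration for Contextual Linear Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal regret sets calibrate the SPO+ loss to certify and refine predict-then-optimize decisions. Their validity is distribution-free, but validity does not say how far a certificate lies above the smallest valid one. We determine this gap for symmetric errors and trace it to convexity of the score in the prediction. Our benchmark is an oracle that knows the cost distribution and meets a stricter coverage level. We first construct an $n$-dimensional linear program, with an exact mean predictor and standard Gaussian errors, on which the oracle certifies regret $O(1)$ while every score convex in the prediction has expected certificate $\Omega(\sqrt n)$. This holds even for scores designed with full knowledge of the distribution. We then show that SPO+ attains the best order among such scores. On polytopes with $K$ vertices, the worst-case ratio to the oracle is $\Theta(\min\{\sqrt n,\log K\})$ for Gaussian errors. For symmetric log-concave errors it is $\Theta(n)$. SPO+ refinement can inflate realized regret by the same factors. Finally, giving up convexity removes the dependence on dimension: a Jensen-gap score supports refinement and is within a factor $2$ of the oracle at half the miscoverage level. No score fixed in advance can improve either constant.

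## 1 Introduction

A predict-then-optimize (PTO) system forecasts the cost vector of a linear program (LP) and acts as though the forecast were exact. Conformal robust optimization adds a safeguard by surrounding the forecast with a calibrated set and reporting worst-case performance over that set. Every conformal score gives valid coverage. Scores differ in the size of the resulting certificate and in the quality of the decision it selects.

Zhao, Jiang, and Qi (2026a) propose the SPO+ loss as the score. They show that calibrating exact regret leaves no room for re-optimization, whereas SPO+ sets support minimax-regret refinement and margin-based certificates. These certificates are bounded in terms of the calibrated threshold. The threshold itself is not compared with the regret that a well-informed decision maker could guarantee. We therefore ask: *How much larger than necessary can an SPO+ certificate be, and which scores can do better?*

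We work in the setting most favorable to SPO+, where costs are symmetric about an exact prediction. Even there the loss grows with dimension, and the cause is a property that SPO+ shares with residual norms and all convex surrogates. If a cost vector is accepted at two predictions, it must also be accepted at their midpoint. That midpoint may call for a very different decision.

The paper makes three contributions.

- **A barrier for all scores convex in the prediction.** A single model with standard Gaussian errors forces every such score to lose a factor $\Omega(\sqrt n)$. The bound holds for every calibration sample size and includes learned scores.

- **Optimality of SPO+ within this class.** We bound the loss from above and below by an index that measures how tightly a norm of the error can concentrate. The bounds match in order for Gaussian and symmetric log-concave errors. For SPO+, the loss can appear in realized regret, and retraining the predictor cannot repair the certificate.

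- **An optimal score outside this class.** Undoing the linearization that makes SPO+ convex gives a score with convex calibrated sets, nontrivial refinement, and a dimension-free factor $2$. Matching examples show that this guarantee is best possible.

## 2 Related Work

**Conformal sets for optimization.** Robust decisions have been based on calibrated ellipsoids, boxes, and learned polyhedra (Johnstone and Cox 2021; Sun, Liu, and Li 2023; Chen, Zhou, and Zhu 2026). The closest works are Zhao, Jiang, and Qi (2026a) and its extension to reflected Fenchel–Young scores (Zhao, Jiang, and Qi 2026b). The latter splits the score into nominal regret, a reflected gap, and a reverse gap. It also identifies the excess of the nominal certificate over the nominal regret quantile as a cost of the method. To our knowledge, the worst-case size of this excess has not been determined, and no lower bound is known for the whole class of convex scores.

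**Efficiency relative to an oracle.** Lei et al. (2018) compare conformal intervals with oracle intervals under symmetric noise. Kiyani et al. (2025) connect optimal prediction sets with value at risk, which motivates our benchmark. Wang and Dobriban (2026) treat worst-case expected loss, and Zhao, Jiang, and Qi (2026c) bound decision efficiency through the calibrated radius and problem sensitivities. We study the ratio between a certificate and the best attainable regret quantile.

**Convex surrogates and their limits.** SPO+ is due to Elmachtoub and Grigas (2022), and Liu and Grigas (2021) study its excess-risk guarantees. Our optimality result is analogous to that of Ben-David et al. (2012) for the hinge loss among convex classification losses. The formula for our final score is not new: it is an intermediate bound in the derivation of SPO+ and a form of ramp loss (Chapelle et al. 2008). Its factor $2$ comes from a reflection argument like the one behind the midpoint algorithm for interval regret (Kasperski and Zieliński 2006). The main lower bound borrows random spherical codes (Shannon 1959) and a standard channel-coding converse (Polyanskiy, Poor, and Verdú 2010).

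## 3 Problem Setup and Oracle Benchmark

### 3.1 Calibrated Sets and Regret Certificates

Let $\mathcal X\subset\mathbb R^n$ be a polytope with vertex set $\mathcal V$, and let $K=|\mathcal V|$. Define
$$
V(c):=\min_{x\in\mathcal X}c^\top x,\qquad \operatorname{Reg}(x,c):=c^\top x-V(c).
$$
Fix a measurable selector $x^*(c)$ of an optimal vertex; ties are allowed. A prediction $\hat c$ gives the nominal decision $\hat v:=x^*(\hat c)$. The SPO+ score is
$$
s_+(c,\hat c):=\max_{x\in\mathcal X}(c-2\hat c)^\top\bigl(x-x^*(c)\bigr)=\operatorname{Reg}\bigl(x^*(c),\,2\hat c-c\bigr).\tag{1}
$$
For a set $U$ of costs, the worst-case regret and the *certificate* are
$$
\rho(x;U):=\sup_{c\in U}\operatorname{Reg}(x,c),\qquad R(U):=\inf_{x\in\mathcal X}\rho(x;U),
$$
with $\sup\varnothing=0$. A minimizer is a *continuous refinement*.

Let $U=\{c:s_+(c,\hat c)\le\eta\}$, and let $\Gamma$ be the predicted gap to the second-best vertex. Zhao, Jiang, and Qi (2026a, Theorem 4) prove
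$$
R(U)\le\min_{v\in\mathcal V}\rho(v;U)\le\rho(\hat v;U)\le(\eta-2\Gamma)_+\le\eta.\tag{2}
$$
Our lower bounds concern $R(U)$ and our upper bounds concern $\eta$, so both apply to the whole chain.

### 3.2 Error Models and the Oracle

Let $P$ be a law on $\mathbb R^d$ that is symmetric about the origin. In a *$P$-model*, the context $z$ and the cost satisfy
$$
c=\mu(z)+B(z)\xi,\qquad \xi\sim P\ \text{independent of }z,
$$
for matrices $B(z)\in\mathbb R^{n\times d}$. Unless stated otherwise, the prediction is exact: $\hat c=\mu(z)$.

Write $Q_\alpha(W):=\inf\{t:\mathbb P(W\le t)\ge1-\alpha\}$. The population threshold of a score $s$ is $\eta_\alpha(s):=Q_\alpha\bigl(s(c,\mu(z))\bigr)$. Appendix A.2 treats empirical thresholds and inexact predictions. The oracle value is
$$
\mathrm{OPT}_\beta:=\sup_z\ \inf_{x\in\mathcal X}Q_\beta\bigl(\operatorname{Reg}(x,c)\mid z\bigr).
$$
This is the best regret bound that can hold with probability $1-\beta$ in every context. With one context, it equals the infimum of $R(U)$ over all sets of coverage at least $1-\beta$.

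We compare a method at level $\alpha$ with the oracle at a smaller level $\beta$. This strengthens the lower bounds. Propositions 2 and 4 show that upper bounds require it.

### 3.3 Prediction-Convex Rules

A *rule* assigns a set $\mathcal U(\hat c)$ to each prediction. It may depend on the model and on training or calibration data independent of the test pair. We assume the events below are measurable. The rule is *$\alpha$-valid* if $\mathbb P\{c\in\mathcal U(\mu(z))\}\ge1-\alpha$, where the probability includes those data. It is *prediction-convex* if
$$
\{\hat c:c\in\mathcal U(\hat c)\}\quad\text{is convex for every }c.
$$
Thresholding any score that is convex or quasiconvex in $\hat c$ gives such a rule. The dependence on $c$ is unrestricted, so the sets themselves may be nonconvex.

The class includes SPO+ and the reflected Fenchel–Young scores for LPs, which are $s_+(c,\kappa\hat c/2)$ with $\kappa>1$. It also includes every residual set $\hat c+S$ with $S$ convex, however $S$ is learned. Rules whose shape varies arbitrarily with the context need not belong to it.

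## 4 The Price of Convex Calibration

We first establish the barrier under standard Gaussian errors. We then bound it for general error laws and examine its consequences for refinement and retraining. Proofs are in Appendix A.

### 4.1 A Barrier under Standard Gaussian Errors

**Theorem 1 (Gaussian barrier).** *For $\beta,\delta\in(0,1)$ there is a constant $C$ with the following property. For all sufficiently large $n$, there are a polytope in $\mathbb R^n$ and a model $c=\mu(z)+\xi$, with $\xi$ standard Gaussian and independent of $z$, such that $\mathrm{OPT}_\beta\le C$ and every $\alpha$-valid prediction-convex rule satisfies*
$$
\mathbb P\Bigl\{R\bigl(\mathcal U(\mu(z))\bigr)\ge\frac{\sqrt n}{400}\Bigr\}\ge\frac13-\alpha-\delta .
$$

The model is chosen before the rule, and the error law is the same in every context. Thus neither more data nor normalization by the true covariance avoids the loss.

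In the construction, predictions form a spherical code whose rate is just above the capacity of the Gaussian channel. There is one action for each codeword and one outside option. Because the rate is near capacity, the action of the true codeword has bounded regret. Because it is above capacity, the realized cost is also explained by a second, distant codeword. A prediction-convex rule must then accept that cost at the midpoint of the two codewords, where the outside option is typically best by a margin of order $\sqrt n$.

### 4.2 Thin Shells and the Optimality of SPO+

A *$k$-term seminorm* on $\mathbb R^d$ has the form $N(u)=\max_{j\le k}|g_j^\top u|$. For $0<\beta<\alpha<1$, define the *shell index* of $P$ by
$$
\Lambda_k(\alpha,\beta):=\sup_N\frac{Q_\alpha(N(\xi))}{Q_\beta(N(\xi))-Q_\alpha(N(\xi))},
$$
where $N$ ranges over $k$-term seminorms and $0/0:=0$. The index is large when some seminorm confines substantial probability to a thin shell. The next two theorems bound the price of convexity on both sides by this index, evaluated at different levels.

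**Theorem 2 (Barrier for every error law).** *Let $N$ be a $k$-term seminorm and $0<\beta<\gamma<1$. Put $a=Q_\gamma(N(\xi))$ and $b=Q_\beta(N(\xi))$, and suppose $0<a\le b\le9a/8$. There is a $P$-model on a polytope in $\mathbb R^{2d+1}$ with at most $4k+1$ vertices such that $\mathrm{OPT}_\beta\le b-a$ and every $\alpha$-valid prediction-convex rule satisfies*
$$
\mathbb P\Bigl\{R\bigl(\mathcal U(\mu(z))\bigr)\ge\frac a8\Bigr\}\ge\frac13-\frac{\alpha}{\gamma-\beta}.
$$

**Theorem 3 (Oracle inequality for SPO+).** *Let $0<2\beta<\alpha<1$ and $\Lambda_K(\alpha,2\beta)<\infty$. Every $P$-model on a polytope with $K$ vertices satisfies*
$$
\eta_\alpha(s_+)\le\bigl(1+2\Lambda_K(\alpha,2\beta)\bigr)\,\mathrm{OPT}_\beta .
$$

Theorem 3 does not depend on the matrices $B(z)$, the margins, or the diameter of the polytope. It remains to evaluate the index.

**Proposition 1 (Size of the shell index).** *Fix $0<\beta<\alpha<1$.*

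*(i) If $P$ is standard Gaussian, then*
$$
\Lambda_k(\alpha,\beta)\le\frac{\min\{\sqrt{d/2},\,6\log(2k)\}}{\alpha-\beta}.
$$
*Moreover, $\Lambda_k(\alpha,\beta)=\Omega(\min\{\sqrt d,\log k\})$ as this minimum tends to infinity.*

*(ii) If $P$ is symmetric and log-concave, then $\Lambda_k(\alpha,\beta)\le d/(\alpha-\beta)$. If $P$ is uniform on $[-1,1]^d$, then $\Lambda_d(\alpha,\beta)=\Omega(d)$.*

Define the *price of convexity* of a model as the infimum of $\mathbb E\,R(\mathcal U(\mu(z)))/\mathrm{OPT}_\beta$ over all $\alpha$-valid prediction-convex rules.

**Corollary 1 (Sharp rates).** *Fix $0<\alpha<1/3$ and $0<\beta<\alpha/2$. Over polytopes in $\mathbb R^n$ with at most $K$ vertices and $P$-models with $d\le n$, the supremum of the price of convexity is, for large $n$ and $K$,*
$$
\begin{cases}\Theta(\min\{\sqrt n,\log K\})&\text{for Gaussian }P,\\ \Theta(n)&\text{for symmetric log-concave }P,\text{ if }K\ge2n.\end{cases}
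$$
*SPO+ attains both upper bounds.*

Thus no prediction-convex rule improves on the worst-case order of SPO+, even if it is tailored to the model. The linear lower bound already occurs when choosing one of $n$ items under independent uniform errors (Appendix A.2).

### 4.3 Refinement and Retraining

A loose certificate could in principle accompany a good decision. For SPO+, the decision can deteriorate as well. In this subsection $N$ is any $k$-term seminorm and $b=Q_\beta(N(\xi))$, with $0<\beta\le\alpha<1/2$.

**Proposition 2 (Harmful refinement).** *Suppose $a=Q_\alpha(N(\xi))>0$ and $\theta\in[a/2,a)$. There is a one-context $P$-model in $\mathbb R^{d+2}$, with at most $2k+2$ vertices, in which the nominal regret is $(N(\xi)-\theta)_+$ and $\eta_\alpha(s_+)=2a$. At every threshold $\eta\in[2\theta,4\theta]$, including $2a$, the SPO+ certificate is at least $3\theta/4$, and every continuous refinement has regret at least $\theta/8$ for every value of $\xi$.*

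Let $\theta\uparrow a$. The refined regret on every outcome then exceeds the nominal $(1-\beta)$-quantile by a factor approaching at least $a/(8(b-a))$. By Proposition 1, this attains the orders in Corollary 1. Taking $\beta=\alpha$ shows that SPO+ has no finite ratio to the oracle at equal levels, even for scalar Gaussian noise.

**Proposition 3 (No predictor repairs SPO+).** *Let $0<\theta<Q_{2\alpha}(N(\xi))$. There is a one-context $P$-model in $\mathbb R^{2d+2}$, with at most $(2k+1)^2$ vertices, such that $\mathrm{OPT}_\beta\le2(b-\theta)$ and the following holds. For every prediction $\hat c$, every SPO+ sublevel set of coverage at least $1-\alpha$ has certificate at least $\theta$.*

The same orders therefore survive end-to-end training of the predictor. They also survive tuning of the reflection parameter $\kappa$, which only rescales $\hat c$.

## 5 An Optimal Score

Theorem 1 shows that a dimension-free guarantee requires giving up convexity in the prediction. Consider the Jensen gap of the optimal-value function,
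$$
s_{\mathrm{Jen}}(c,\hat c):=2V(\hat c)-V(c)-V(2\hat c-c).
$$
It can be evaluated with three LP solves. In the decomposition of Zhao, Jiang, and Qi (2026b), it is SPO+ with the reverse gap removed.

**Theorem 4 (Dimension-free calibration).** *The score satisfies $\operatorname{Reg}(\hat v,c)\le s_{\mathrm{Jen}}(c,\hat c)\le s_+(c,\hat c)$. For $\eta\ge0$, its sublevel set $U_\eta$ is a convex polyhedron, and*
$$
\rho(x;U_\eta)\le\eta+2\operatorname{Reg}(x,\hat c)\qquad\text{for all }x\in\mathcal X.
$$
*If $c$ is conditionally symmetric about $\hat c=\mu(z)$, then*
$$
\eta_\alpha(s_{\mathrm{Jen}})\le2\,\mathrm{OPT}_{\alpha/2}.
$$
*With one context, the calibrated set also satisfies $\rho(x;U_{\eta_\alpha})\le2Q_{\alpha/2}(\operatorname{Reg}(x,c))$ for every $x\in\mathcal X$.*

Exact regret obeys the same threshold bound, but its sets give infinite worst-case regret to every non-nominal decision. The Jensen set certifies all decisions at once and supports refinement. For example, take $\mathcal X=[0,1]$ and $\hat c=\Gamma>0$. The set is $[-\eta,2\Gamma+\eta]$, and refinement moves the decision from $0$ to $\eta/(2\eta+2\Gamma)$.

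**Proposition 4 (Both constants are optimal).** *Let $\alpha<1/2$. Let $s$ be any real-valued score, chosen with knowledge of $\mathcal X$, $\alpha$, and $\beta$ but before the error law.*

*(i) On the simplex with $n\ge2$ items, some symmetric one-context model has $\mathrm{OPT}_\beta\le1/2$ and calibrated certificate at least $1-1/n$.*

*(ii) If $\beta>\alpha/2$, then on the simplex with three items, some symmetric one-context model has $\mathrm{OPT}_\beta=0$ and calibrated certificate at least $1/2$.*

## 6 Illustrative Example

Apply Proposition 2 with $d=100$, uniform errors on $[-1,1]^d$, $N=\|\cdot\|_\infty$, $\alpha=0.1$, and $\theta=0.998$. Every SPO+ score is at most $2$, and a score exceeds $2\theta$ with probability $1-0.998^{100}>0.18$. By Hoeffding's inequality, the split-conformal threshold from $1000$ independent observations lies in $[2\theta,2]$ with probability greater than $1-10^{-5}$. The following bounds hold on that event.

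| Method | Certificate | Regret on every outcome |
|---|---|---|
| Nominal PTO | none | at most $0.002$ |
| Residual box equal to the support, with refinement | at most $0.002$ | at most $0.002$ |
| SPO+ set, with refinement | at least $0.748$ | at least $0.124$ |
| Jensen set, with refinement | at most $0.004$ | at most $0.012$ |

The last row follows from $s_{\mathrm{Jen}}=2(N(\xi)-\theta)_+\le0.004$, identity (5) below, and $\mu\in U_\eta$. Here SPO+ refinement always incurs more than sixty times the largest possible nominal regret.

## 7 Conclusion

SPO+ has the best worst-case order among prediction-convex rules, for both Gaussian and symmetric log-concave errors. That order grows with dimension, and the growth persists under known standard Gaussian noise. The Jensen score replaces it with an optimal factor $2$. The efficiency upper bounds use symmetry, although conformal validity does not. One case remains open: when the Gaussian covariance is the same in every context, our bounds place the worst-case dependence on the vertex count between $\sqrt{\log K}$ and $\log K$.

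## A Proofs and Extended Analysis

### A.1 Main Paper

**Conflicting costs on a pyramid.** For a polytope $Y$, let $\operatorname{pyr}(Y)$ be the convex hull of the base $Y\times\{0\}$ and the apex $(0,1)$. For a cost $c=(w,\ell)$, the advantage of the base over the apex is
$$
A(c):=\ell-\min_{y\in Y}w^\top y .
$$

**Lemma 1.** *Let $\mathcal X=\operatorname{pyr}(Y)$ and $g,g'>0$. If $U$ contains costs $c,c'$ with $A(c)\ge g$ and $A(c')\le-g'$, then $R(U)\ge gg'/(g+g')$.*

*Proof.* Every decision puts some weight $t$ on the apex and weight $1-t$ on a base point. Regret is nonnegative and affine in the decision. It is therefore at least $tg$ under $c$ and at least $(1-t)g'$ under $c'$. The larger of these is at least $gg'/(g+g')$. ∎

**The Gaussian barrier.** We use the following cap bound (Ball 1997). If $y$ is uniform on the unit sphere of $\mathbb R^d$, $w$ is fixed, and $0\le\tau\le1/\sqrt2$, then
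$$
\mathbb P\{y^\top w>\tau\|w\|\}\le(1-\tau^2)^{d/2}.\tag{3}
$$
Indeed, for unit $w$, the convex hull of the cap and the origin lies in the ball with center $\tau w$ and radius $\sqrt{1-\tau^2}$. Comparing volumes gives (3).

*Proof of Theorem 1.* Let $d=n-1$, $L=\sqrt{42/(\beta\delta)}$, and $\varepsilon=14/L^2=\beta\delta/3$. Throughout, $d$ is sufficiently large in terms of $L$, and $O(\cdot)$ hides absolute constants.

*Step 1: The code and a coupling.* Set
$$
r=\sqrt{d/3},\qquad h=0.98\,r,\qquad\tau=\frac12+\frac L{\sqrt d},\qquad k=\bigl\lfloor d^{-1}(1-\tau^2)^{-d/2}\bigr\rfloor .
$$
Since $1-\tau^2\le\frac34\bigl(1-\frac{4L}{3\sqrt d}\bigr)$, for large $d$ we have
$$
\log k\ge\frac d2\log\frac43+\frac L2\sqrt d.\tag{4}
$$
Draw independent uniform unit vectors $y_1,\dots,y_k\in\mathbb R^d$, and let $\mathcal X=\operatorname{pyr}(\operatorname{conv}\{-y_1,\dots,-y_k\})$. Then $A(w,\ell)=\ell+\max_i y_i^\top w$.

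Independently, draw $I$ uniformly from $\{1,\dots,k\}$ and draw standard Gaussians $\xi,\xi'\in\mathbb R^d$ and $\zeta,\zeta'\in\mathbb R$. Put $w=ry_I+\xi$. Let $f_i$ be the density of $\mathcal N(ry_i,\mathrm{Id})$. Using fresh randomness, draw $J$ from the posterior $\pi_j(w)=f_j(w)/\sum_i f_i(w)$. Define
$$
\mu_1=(ry_I,-h),\qquad\mu_2=(ry_J,-h),\qquad\mu_3=\tfrac12(\mu_1+\mu_2),
$$
$$
c^\circ=\mu_1+(\xi,\zeta),\qquad c'=\mu_3+(\xi',\zeta'),\qquad w'=\tfrac r2(y_I+y_J)+\xi'.
$$
Given the code, $(J,w)$ and $(I,w)$ have the same law. Hence so do $(\mu_2,c^\circ)$ and $(\mu_1,c^\circ)$.

*Step 2: A likely event.* Let $G$ be the event that all of the following hold:

- (a) $J\ne I$.
- (b) $y_l^\top y_I\le\tau$ and $y_l^\top w\le\tau\|w\|$ for all $l\ne I$.
- (c) $y_l^\top w'\le\tau\|w'\|$ for all $l\notin\{I,J\}$.
- (d) Each of $\zeta,\zeta',y_I^\top\xi,y_I^\top\xi',y_J^\top\xi'$ has absolute value at most $L$, and $\|\xi\|^2,\|\xi'\|^2\le d+L\sqrt d$.

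For (a), fix the code and let $f_0$ be the density of $\mathcal N(0,\frac43\mathrm{Id})$. Direct calculation gives
$$
\log\frac{f_I(w)}{f_0(w)}=\frac d2\log\frac43+\frac{d-\|\xi\|^2}8+\frac34\,r\,y_I^\top\xi .
$$
The last two terms together have mean $0$ and variance $7d/32$. Put $t=\frac d2\log\frac43+\frac L4\sqrt d$. Chebyshev's inequality gives $\mathbb P\{f_I(w)>e^tf_0(w)\}\le4/L^2$. By (4),
$$
\mathbb P\{J=I,\ f_I(w)\le e^tf_0(w)\}\le\frac1k\sum_i\int\pi_i(u)\,e^tf_0(u)\,du=\frac{e^t}k\le e^{-L\sqrt d/4}.
$$

For (b), condition on $I$. Each $y_l$ with $l\ne I$ is independent of $(y_I,w)$. By (3) and a union bound, (b) fails with probability at most $2/d$.

For (c), the index $J$ depends on the whole code, so we delete one codeword. Condition on $I=i$ and fix $l\ne i$. For $j\ne l$, put
$$
w'_j=\tfrac r2(y_i+y_j)+\xi',\qquad\pi^{(l)}_j(w)=\frac{f_j(w)}{\sum_{m\ne l}f_m(w)}\ge\pi_j(w).
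$$
Neither $w'_j$ nor $\pi^{(l)}_j(w)$ involves $y_l$, and these weights sum to one. Integrating over $y_l$ first gives
$$
\mathbb P\{J\ne l,\ y_l^\top w'>\tau\|w'\|\}\le\mathbb E\sum_{j\ne l}\pi^{(l)}_j(w)\,\mathbf 1\{y_l^\top w'_j>\tau\|w'_j\|\}\le(1-\tau^2)^{d/2}.
$$
Summing over $l$ shows that (c) fails with probability at most $1/d$.

Chebyshev's inequality bounds the failure probability of (d) by $9/L^2$. Altogether $\mathbb P(G^c)\le13/L^2+o(1)\le\varepsilon$. From now on, fix a code for which the conditional probability of $G^c$ is at most $\varepsilon$.

*Step 3: The costs on $G$.* Since $d=3r^2$, condition (d) gives $\|w\|\le2r+O(L)$ and $|y_I^\top w-r|\le L$. By (b),
$$
r-L\le y_I^\top w\le\max_l y_l^\top w\le r+O(L).
$$
Thus $A(c^\circ)\ge0.02r-2L\ge0.01r$. In particular the base is optimal under $c^\circ$, and the vertex $(-y_I,0)$ has regret at most $C:=C_0L$ for an absolute constant $C_0$.

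Conditions (a) and (b) give $y_I^\top y_J\le\tau$. Hence
$$
\|w'\|^2\le\tfrac{1+\tau}2r^2+2rL+d+L\sqrt d=\tfrac{15}4r^2+O(L\sqrt d).
$$
Both $y_I^\top w'$ and $y_J^\top w'$ are at most $\frac{1+\tau}2r+L=\frac34r+O(L)$. Together with (c), this gives
$$
\max_l y_l^\top w'\le\tfrac{\sqrt{15}}4\,r+O(L).
$$
Since $\sqrt{15}/4<0.97$, we obtain $A(c')\le-0.01r$. The apex therefore has zero regret under $c'$. By Lemma 1, on $G$ every set containing $c^\circ$ and $c'$ has certificate at least $r/200\ge\sqrt n/400$.

*Step 4: The model.* Define a preliminary model as follows. With probability $2/3$, the context is $I$ and the prediction–cost pair is $(\mu_1,c^\circ)$. With probability $1/3$, the context is $(I,J)$ and the pair is $(\mu_3,c')$. In each context the error is standard Gaussian on $\mathbb R^n$.

Choose $(-y_I,0)$ in contexts of the first kind and the apex in contexts of the second kind. By Step 3, this policy has regret above $C$ with probability at most $\varepsilon$. Call a context bad if the conditional probability of that event exceeds $\beta$. Bad contexts have total probability at most $\varepsilon/\beta$.

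The final model is the preliminary model conditioned on the context not being bad. It has the same error law and satisfies $\mathrm{OPT}_\beta\le C$. Its total variation distance from the preliminary model is at most $\varepsilon/\beta$.

*Step 5: Convexity.* Let $\mathcal U$ be prediction-convex and $\alpha$-valid in the final model. Take it independent of the coupling in Step 1. Its miscoverage on a test pair from the preliminary model is at most $\alpha+\varepsilon/\beta$. Define
$$
E_1=\{c^\circ\notin\mathcal U(\mu_1)\},\qquad E_2=\{c^\circ\notin\mathcal U(\mu_2)\},\qquad E_3=\{c'\notin\mathcal U(\mu_3)\}.
$$
Step 1 gives $\mathbb P(E_1)=\mathbb P(E_2)$, so that miscoverage equals $\frac13\sum_i\mathbb P(E_i)$.

Outside $E_1\cup E_2$, convexity gives $c^\circ\in\mathcal U(\mu_3)$. If also $G$ holds and $E_3$ does not, Step 3 gives $R(\mathcal U(\mu_3))\ge\sqrt n/400$. Contexts of the second kind have probability $1/3$ in the preliminary model. Passing to the final model, the probability in the theorem is therefore at least
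$$
\frac13\Bigl(1-\varepsilon-3\alpha-\frac{3\varepsilon}\beta\Bigr)-\frac\varepsilon\beta\ge\frac13-\alpha-\delta.\qquad∎
$$

**General error laws.** For $N(u)=\max_j|g_j^\top u|$, write $Y_N=\operatorname{conv}\{\pm g_j\}$, so that $\min_{y\in Y_N}u^\top y=-N(u)$.

*Proof of Theorem 2.* Let $\mathcal X$ be the pyramid over $\operatorname{conv}\bigl((Y_N\times\{0\})\cup(\{0\}\times Y_N)\bigr)$, and put $h=3a/4$. Then
$$
V(w_1,w_2,-h)=-\max\{N(w_1),N(w_2),h\}.
$$
The shell $T=\{u:a\le N(u)\le b\}$ has probability $p\ge\gamma-\beta$. Draw $u_1,u_2$ independently from $P$ conditioned on $T$, and draw $\xi\sim P$ independently. Choose one of the following rows uniformly. The context consists of the row and its prediction.

| Row | Prediction | Cost |
|---|---|---|
| 1 | $\mu_1=(0,u_2,-h)$ | $(\xi,u_2,-h)$ |
| 2 | $\mu_2=(u_1,0,-h)$ | $(u_1,\xi,-h)$ |
| 3 | $\mu_3=(\mu_1+\mu_2)/2$ | $\mu_3$ |

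This is a $P$-model. In row 1, the nominal decision has regret $(N(\xi)-N(u_2))_+\le(N(\xi)-a)_+$. Row 2 is symmetric, and row 3 has zero nominal regret. Thus $\mathrm{OPT}_\beta\le b-a$.

Put $c^\circ=(u_1,u_2,-h)$. Let $E_i=\{c^\circ\notin\mathcal U(\mu_i)\}$ for $i=1,2$, and let $E_3=\{\mu_3\notin\mathcal U(\mu_3)\}$. Conditional on row $i\in\{1,2\}$ and $\xi\in T$, the prediction–cost pair has the law of $(\mu_i,c^\circ)$. Validity gives
$$
\alpha\ge\tfrac13\bigl(p\,\mathbb P(E_1)+p\,\mathbb P(E_2)+\mathbb P(E_3)\bigr)\ge\tfrac p3\,\mathbb P(E_1\cup E_2\cup E_3).
$$
Outside this union, $\mathcal U(\mu_3)$ contains $\mu_3$ and, by convexity, $c^\circ$.

Let $M=\max\{N(u_1),N(u_2)\}\in[a,9a/8]$. Then $A(c^\circ)=M-h>0$ and $A(\mu_3)=M/2-h<0$. Lemma 1 gives
$$
R(\mathcal U(\mu_3))\ge\frac{(M-h)(h-M/2)}{M/2}=3h-M-\frac{2h^2}M .
$$
The right side is concave in $M$ and equals $a/8$ at both $M=a$ and $M=9a/8$. It is therefore at least $a/8$. Row 3 has probability $1/3$, so this bound holds with probability at least $\frac13(1-3\alpha/p)$. ∎

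*Proof of Theorem 3.* We may assume $\mathrm{OPT}_\beta<\infty$. Fix a context and $r>\mathrm{OPT}_\beta$. Choose $x\in\mathcal X$ and $r_0<r$ such that $F(u):=\operatorname{Reg}(x,\mu+Bu)$ satisfies $\mathbb P\{F(\xi)\le r_0\}\ge1-\beta$.

By symmetry, $F(\xi)$ and $F(-\xi)$ are both at most $r_0$ with probability at least $1-2\beta>0$. Convexity of $F$ then gives $F(0)\le r_0$. The denominators in
$$
N(u):=\max_{v\in\mathcal V}\frac{|(Bu)^\top(x-v)|}{r-\mu^\top(x-v)}
$$
are therefore positive. This is a $K$-term seminorm, and $N(u)\le1$ holds exactly when $F(u)\le r$ and $F(-u)\le r$. Hence $Q_{2\beta}(N(\xi))\le1$.

Write $\Lambda=\Lambda_K(\alpha,2\beta)$ and take any finite $t$ with $1<t\le1+1/\Lambda$. The definition of $\Lambda$ gives $t\,Q_\alpha(N(\xi))\le1$. With probability at least $1-\alpha$ we thus have $N(t\xi)\le1$, which implies $F(t\xi)\le r$ and $F(-\xi)\le r$.

Put $e=B\xi$ and $v=x^*(\mu+e)$. Note that
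$$
\mu-e=\frac{t+1}{t-1}(\mu+e)-\frac2{t-1}(\mu+te).
$$
Also $(\mu+e)^\top(v-x)\le0$ and $(\mu+te)^\top(x-v)\le F(t\xi)$. By (1),
$$
s_+(\mu+e,\mu)=F(-\xi)+(\mu-e)^\top(v-x)\le F(-\xi)+\frac2{t-1}F(t\xi).
$$
So $s_+\le(1+\frac2{t-1})r$ with probability at least $1-\alpha$ in every context, and hence marginally. Let $t\to1+1/\Lambda$ and $r\downarrow\mathrm{OPT}_\beta$. ∎

**Evaluating the shell index.**

*Proof of Proposition 1.* Suppose a constant $D>0$ satisfies
$$
\mathbb P\{b/t<N(\xi)\le b\}\le D\log t\qquad(b>0,\ t>1).
$$
Take $b=Q_\beta(N(\xi))$ and $\log t=(\alpha-\beta)/D$; the case $b=0$ is trivial. Then $Q_\alpha(N(\xi))\le b/t$, so the ratio defining the index is at most $1/(t-1)\le D/(\alpha-\beta)$. We give three choices of $D$. The first two use that the displayed probability is at most the total variation distance between $\xi$ and $t\xi$.

*Log-concave errors.* A symmetric log-concave law has a density $f$ on a subspace of dimension $d'\le d$, and $f$ is nonincreasing along rays. The density of $t\xi$ is $t^{-d'}f(u/t)\ge t^{-d}f(u)$. The distance is at most $1-t^{-d}\le d\log t$, so $D=d$ works.

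*Gaussian errors, dimension bound.* The Kullback–Leibler divergence of the law of $\xi$ from that of $t\xi$ is $\frac d2(t^{-2}-1+2\log t)\le d\log^2t$. Pinsker's inequality gives $D=\sqrt{d/2}$.

*Gaussian errors, facet bound.* We adapt Nazarov's argument for Gaussian surface area (see Klivans, O'Donnell, and Servedio 2008). Assume $N\not\equiv0$, and write $N(u)=\max_jg_j^\top u$ using at most $2k$ distinct nonzero vectors. Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. For $b>0$, put $r_j=b/\|g_j\|$ and $H_j=\mathbb P\{N(\xi)\le b\mid g_j^\top\xi=b\}$. Distinct terms tie with probability zero, so the density $f_N$ of $N(\xi)$ satisfies
$$
b\,f_N(b)=\sum_jr_j\phi(r_j)H_j .
$$
The region $\{y+sg_j:N(y)=g_j^\top y=b,\ s>0\}$ has Gaussian measure $H_j\bar\Phi(r_j)$. These regions are disjoint. Indeed, $y$ is the Euclidean projection of $y+sg_j$ onto $\{N\le b\}$, and the direction of $g_j$ together with $g_j^\top y=b$ determines $g_j$. Thus $\sum_jH_j\bar\Phi(r_j)\le1$.

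Let $r_*=\sqrt{2\log(2k)}>1$. The Mills-ratio bound $\phi(r)\le(r+1)\bar\Phi(r)$ shows that terms with $r_j\le r_*$ contribute at most $r_*(r_*+1)$. Since $r\phi(r)$ decreases for $r\ge1$, the others contribute at most $2kr_*\phi(r_*)\le r_*$. Hence $bf_N(b)\le3r_*^2$, and integration gives $D=6\log(2k)$.

*Lower bounds.* For the cube, take $N=\|\cdot\|_\infty$. Then $Q_\alpha(N(\xi))=(1-\alpha)^{1/d}$, and the ratio is asymptotic to $d/\log\frac{1-\beta}{1-\alpha}$.

For Gaussian errors, let $g_1,\dots,g_k$ be independent standard Gaussian vectors. Then $N(\xi)=\|\xi\|M$, where $M$ has the law of the maximum of $k$ independent absolute standard normals. Define $m_k$ by $2k\bar\Phi(m_k)=1$. Classically, $m_k^2\sim2\log k$ and $m_k(M-m_k)$ converges to a Gumbel law. Also $\|\xi\|/\sqrt d=1+O_{\mathbb P}(d^{-1/2})$.

Put $\ell=\min\{\sqrt d,\log k\}$ and $\nu=m_k\sqrt d$. It follows that, for some $C=C(\alpha,\beta)$ and all large $\ell$,
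$$
\mathbb P\{|N(\xi)/\nu-1|>C/\ell\}<\min\{\beta,1-\alpha\}.
$$
By averaging, the same inequality holds for some fixed $g_1,\dots,g_k$. Both quantiles then lie in $[\nu(1-C/\ell),\nu(1+C/\ell)]$, so the ratio is at least $(\ell-C)/(2C)$. ∎

*Proof of Corollary 1.* The upper bounds follow from (2), Theorem 3, and Proposition 1.

For the lower bounds, choose $0<\beta'\le\beta$ and $\gamma<1$ with $\gamma-\beta'>3\alpha$. Take $d=\lfloor(n-1)/2\rfloor$. Use $k=\lfloor(K-1)/4\rfloor$ for Gaussian errors and $k=d$ for the cube. Proposition 1 at levels $(\gamma,\beta')$ supplies a seminorm for which $a/(b-a)$ has the required order and is eventually at least $8$. Apply Theorem 2, adding a zero coordinate if needed, and use $\mathrm{OPT}_\beta\le\mathrm{OPT}_{\beta'}$. ∎

**Refinement and retraining.**

*Proof of Proposition 2.* Write decisions as $(y,p,t)\in\mathbb R^d\times\mathbb R\times\mathbb R$. Let $\mathcal X$ be the convex hull of the origin, the point $w=(0,1,0)$, and $Y_N\times\{0\}\times\{1\}$. Take
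$$
\mu=(0,\theta/2,\theta),\qquad c=(\xi,\theta/2,\theta).
$$
The nominal decision is the origin, with regret $(N(\xi)-\theta)_+$. By (1), the score is $0$ if $N(\xi)<\theta$, is $2N(\xi)$ if $N(\xi)>\theta$, and is at most $2\theta$ at equality. Hence $\eta_\alpha(s_+)=2a\in[2\theta,4\theta]$.

Fix $\eta\in[2\theta,4\theta]$, with sublevel set $U$. If $\tilde c\in U$ has selected optimizer $v$, then (1) gives $\operatorname{Reg}(x,\tilde c)\le\eta+2\mu^\top(x-v)$ for all $x$. Consequently,
$$
\operatorname{Reg}(w/4,\tilde c)\le\begin{cases}\frac14(\eta+\theta)&\text{if }v=0,\\ \frac34(\eta-\theta)&\text{if }v=w,\\ \eta-\frac74\theta&\text{otherwise.}\end{cases}
$$
The first two cases use that regret is affine and vanishes at $v$. The middle bound is the largest for $\eta\in[2\theta,4\theta]$, so $R(U)\le\frac34(\eta-\theta)$.

The costs $c^\pm=(0,\theta\pm\eta,2\theta)$ have unique optimizers $0$ and $w$, respectively, and both have score $\eta$. They give
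$$
\rho((y,p,t);U)\ge\max\{p(\eta+\theta),\ (1-p)(\eta-\theta)\}.
$$
Every minimizer therefore has $p\ge1/4$, and its certificate is at least $(\eta+\theta)/4\ge3\theta/4$. Finally, $w$ has regret at least $\theta/2$ under every realized cost, so the minimizer has regret at least $\theta/8$. ∎

*Proof of Proposition 3.* Let $Z=\operatorname{conv}(\{0\}\cup(Y_N\times\{1\}))$ and $\mathcal X=Z\times Z$. Take $c(\xi)=(\xi,\theta,\xi,\theta)$. The origin has regret $2(N(\xi)-\theta)_+$, which proves the oracle bound.

Let $\hat c=(\hat c_1,\hat c_2)$, and let its sublevel set $U$ at threshold $\eta$ have coverage at least $1-\alpha$. Since $\mathbb P\{N(\xi)>\theta\}>2\alpha$, symmetry gives a vector $u$ with $N(u)>\theta$ and $c(u),c(-u)\in U$.

Put $e^\pm=(\pm u,\theta)$ and $(v_1^\pm,v_2^\pm)=x^*(c(\pm u))$. Each $v_i^\pm$ has the form $(y,1)$ with $\pm u^\top y=-N(u)$. The score is a sum of the nonnegative terms
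$$
\sigma_i^\pm=\max_{x\in Z}(e^\pm-2\hat c_i)^\top(x-v_i^\pm),\qquad\sigma_1^\pm+\sigma_2^\pm\le\eta .
$$
Testing each maximum at the opposite optimizer cancels the prediction:
$$
\sigma_2^++\sigma_2^-\ge(e^+-e^-)^\top(v_2^--v_2^+)=4N(u).
$$

Set $\ell^\pm=\sigma_2^\pm/2$. We claim that the closure of $U$ contains a cost whose first half is $(\pm u,\theta-\ell^\pm)$. If $\ell^\pm=0$, use $c(\pm u)$. Otherwise take the second half to be $\hat c_2$, and let $\hat v_2$ be an optimal vertex of $Z$ for $\hat c_2$. The vertex $(v_1^\pm,\hat v_2)$ is optimal for this cost. Expression (1), evaluated with this vertex, is at most $\sigma_1^\pm+\ell^\pm<\eta$. An arbitrarily small perturbation makes the vertex uniquely optimal and preserves the strict inequality. This proves the claim.

Under these two costs, a decision whose first half is $(y,t)$ has regret at least
$$
\pm u^\top y+N(u)+(1-t)(\ell^\pm-\theta).
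$$
Their average is at least $N(u)$, because $(\ell^++\ell^-)/2\ge N(u)>\theta$. Regret is continuous in the cost, so $R(U)\ge\theta$. ∎

**The Jensen score.**

*Proof of Theorem 4.* Expanding the definitions gives, for every $x\in\mathcal X$,
$$
\operatorname{Reg}(x,c)+\operatorname{Reg}(x,2\hat c-c)=s_{\mathrm{Jen}}(c,\hat c)+2\operatorname{Reg}(x,\hat c).\tag{5}
$$
Taking $x=\hat v$ gives the lower bound on the score. Taking $x=x^*(c)$ and using (1) gives the upper bound. Dropping the second term on the left bounds $\rho$. Since $V$ is concave and piecewise linear, the score is convex and piecewise linear in $c$, so its sublevel sets are polyhedra.

Now fix a context and a decision $x$, and let $q=Q_{\alpha/2}(\operatorname{Reg}(x,c)\mid z)$. By symmetry, both terms on the left of (5) are at most $q$ with probability at least $1-\alpha$. Therefore
$$
Q_\alpha(s_{\mathrm{Jen}}\mid z)+2\operatorname{Reg}(x,\mu(z))\le2q .
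$$
Taking the infimum over $x$ shows that every conditional score quantile is at most $2\,\mathrm{OPT}_{\alpha/2}$. The marginal quantile obeys the same bound. With one context, combining the display with the bound on $\rho$ gives the last assertion. ∎

*Proof of Proposition 4.* Take $\mu=0$, and let $e_i$ denote the coordinate vectors.

(i) Choose $i$ to maximize $\max\{s(e_i,0),s(-e_i,0)\}$, and let $c=\pm e_i$ with equal probabilities. A decision with $x_i=1/2$ always has regret $1/2$. Since $\alpha<1/2$, the calibrated set contains both outcomes. By the choice of $i$, it then contains every $-e_j$. As $\operatorname{Reg}(x,-e_j)=1-x_j$, its certificate is at least $1-1/n$.

(ii) Choose the pair $\{i,j\}$ to maximize $\min\{s(e_i-e_j,0),s(e_j-e_i,0)\}$. Let $c=\pm(e_i-e_j)$ with probability $\min\{\beta,1/2\}$ each, and $c=0$ otherwise. The decision $e_j$ has zero regret with probability at least $1-\beta$, so $\mathrm{OPT}_\beta=0$.

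The nonzero outcomes have total probability greater than $\alpha$, so the calibrated set contains one of them. By the choice of the pair, it contains one of $\pm(e_l-e_m)$ for each of the three pairs $\{l,m\}$. Each such cost has a unique optimal item, which lies in its pair, and every other item has regret at least $1$. No item belongs to all three pairs. The set therefore contains two costs with different optimal items, and its certificate is at least $1/2$. ∎

### A.2 Extended Analysis

**Finite calibration samples.** Split-conformal rules are $\alpha$-valid at every sample size, so Theorems 1 and 2 apply to them directly. For the upper bounds, let $\hat\eta$ be order statistic $\lceil(m+1)(1-\alpha)\rceil$ of $m$ independent calibration scores. Suppose
$$
\alpha':=\alpha-\frac1m-\sqrt{\frac{\log(1/\delta)}{2m}}>0 .
$$
By Hoeffding's inequality, with probability at least $1-\delta$, at least $m(1-\alpha)+1$ scores are at most $\eta_{\alpha'}$. On that event $\hat\eta\le\eta_{\alpha'}$. Theorems 3 and 4 then bound $\hat\eta$ with $\alpha'$ in place of $\alpha$.

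**Inexact predictions.** Suppose $(\hat c(z)-\mu(z))^\top(x-x')\le\omega$ for all contexts and all $x,x'\in\mathcal X$. Replacing $\mu$ by $\hat c$ changes $\operatorname{Reg}(x,2\mu-c)$ by at most $2\omega$. By (1), the same is true of $s_+$. It is also true of $s_{\mathrm{Jen}}$, which is the minimum over $x$ of the left side of (5). The threshold bounds in Theorems 3 and 4 therefore hold with an additional term $2\omega$.

**Choosing one item.** The proof of Theorem 2 does not use symmetry of $Y_N$. Replace $Y_N$ by the standard simplex in $\mathbb R^d$ and $N(u)$ by $\max_j(-u_j)$. The feasible set becomes the simplex on $2d+1$ items. For uniform errors on $[-1,1]^d$, we have $Q_\gamma(N(\xi))=2(1-\gamma)^{1/d}-1$, so $a/(b-a)=\Theta(d)$. This gives the linear lower bound stated after Corollary 1.
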